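# Iteration lower bounds for adaptive tensor nuclear norm minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the adaptive algorithm of Chen, Zhang and Jiang for tensor nuclear norm minimization with general linear constraints, assuming that its subproblems are solved exactly. The algorithm selects points on the unit sphere of $\mathbb R^n$ one at a time, and was proposed as an alternative to a fixed $\tau$-hitting set. We show that, with arbitrary tie-breaking, its worst-case number of iterations for approximation ratio $\tau$ is exactly a spherical packing number. We then prove lower bounds that use no ties. They hold on instances, built for the given initial set, that have a rank-one optimum and size polynomial in $n$ and $\log\frac1{1-\tau}$. From any initial basis, the algorithm can need as many points as a smallest hitting set, up to a polynomial factor. For fixed $n$, it needs $\Theta(\varepsilon^{-(n-1)/2})$ iterations to reach ratio $1-\varepsilon$. From an orthonormal basis, it can need $n^{\Omega(\sqrt{\log n})}$ iterations to reach ratio $\sqrt{\ln n/n}$, which a fixed set of polynomial size achieves. Adaptive selection can therefore be superpolynomially worse than fixed discretization.

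## 1 Introduction

This paper concerns the cost of solving
$$
\min_{\mathcal T\in\mathbb R^{n\times n_2\times n_3}}\ \|\mathcal T\|_*\quad\text{s.t.}\quad \langle\mathcal A_\ell,\mathcal T\rangle=b_\ell,\quad \ell=1,\dots,d. \tag{TNN-Min}
$$
Here $n\ge2$, the tensors $\mathcal A_\ell$ are linearly independent, and $b\ne0$. The nuclear norm $\|\mathcal T\|_*$ is the least value of $\sum_i|a_i|$ over decompositions $\mathcal T=\sum_i a_i\,x_i\otimes y_i\otimes z_i$ with unit factors. Let $V^*>0$ be the optimal value.

Chen, Zhang and Jiang (2026) restrict the first factors to a finite set $\Upsilon$ of unit vectors spanning $\mathbb R^n$. Write $\mathcal Z_\lambda=\sum_\ell\lambda_\ell\mathcal A_\ell$, and let $\mathcal Z(x)$ be the matrix obtained by contracting the first mode of $\mathcal Z$ with $x$. Their two semidefinite programs are
$$
\min\Big\{\sum_{x\in\Upsilon}\|\Gamma_x\|_*:\ \mathcal T=\sum_{x\in\Upsilon}x\otimes\Gamma_x,\ \ \langle\mathcal A_\ell,\mathcal T\rangle=b_\ell\ \ \forall\ell\Big\}, \tag{P$_\Upsilon$}
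$$
$$
\max\big\{b^\top\lambda:\ \|\mathcal Z_\lambda(x)\|_\sigma\le1\ \ \forall x\in\Upsilon\big\}. \tag{D$_\Upsilon$}
$$
Both attain the same optimal value $V(\Upsilon)$ (their Propositions 1 and 2 and Theorem 4(i)). Every optimal tensor of (P$_\Upsilon$) satisfies $V^*\le\|\mathcal T\|_*\le V(\Upsilon)$.

They give two ways to choose $\Upsilon$. The first is to fix a *$\tau$-hitting set*, that is, a set such that every unit vector has inner product at least $\tau$ with some member. This guarantees $\tau\|\mathcal T\|_*\le V^*$ (their Theorem 3). The second is adaptive.

**Algorithm 1** (Chen, Zhang and Jiang). Start from a finite spanning set $\Upsilon_0$ of unit vectors. For $t=0,1,\dots$:

1. Find an optimal solution $\lambda_t$ of (D$_{\Upsilon_t}$), and put $\mathcal Z_t=\mathcal Z_{\lambda_t}$.
2. Find a unit vector $x_t$ maximizing $\|\mathcal Z_t(x)\|_\sigma$.
3. If $x_t\in\Upsilon_t$, return an optimal tensor of (P$_{\Upsilon_t}$). Otherwise put $\Upsilon_{t+1}=\Upsilon_t\cup\{x_t\}$.

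They start from a basis; we also allow larger initial sets. Their Theorem 6 proves convergence but gives no rate. They motivate the algorithm by the large size of hitting sets, and they leave stronger finite-convergence guarantees open.

We ask whether adaptivity saves sphere points in the worst case. Throughout, Steps 1 and 2 are solved exactly and only iterations are counted. In particular, the NP-hard Step 2 is free.

### 1.1 Challenge, ideas and contributions

**Main challenges.** A long run is easy to obtain if one may use a huge tensor, or choose badly among many optimal solutions in Step 1. The first device says little about complexity in the input size, and the second may be defeated by a better tie-breaking rule. We exclude both. The algorithm keeps every cut and reoptimizes globally, so one small instance must produce exponentially many different dual solutions, each of them unique.

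**Sketch of the idea.** We use the accumulated cuts as memory. The dual tensor contains $k$ *probes*, each of which tests whether a given direction is close to an earlier cut. Linear constraints make the direction of each probe depend on the answers to the preceding ones. Step 1 thus performs a binary search through $2^k-1$ directions for one that has not been cut, and Step 2 adds it. A single other direction $q$ would solve the instance. Its constraint is violated from the start, but slightly less than that of a probe, so it is passed over.

The directions visited in this way form a *packing* of the sphere, whereas a hitting set is a *covering*. At small $\tau$, packings can be much larger than the best coverings.

**Contributions.** Let $1/H$ be the fraction of the sphere on which $|x_1|\ge\tau$.

- **(C1)** *An exact worst case with ties.* The worst-case number of iterations for ratio $\tau$ equals a packing number (Theorem 1).
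- **(C2)** *A construction without ties.* Separated families of directions with a short product description yield small instances on which the algorithm visits them all. During this time its iterates are unique up to sign, and its tensors are orthogonal to the rank-one optimum (Theorem 2).
- **(C3)** *A comparison with fixed hitting sets.* Theorems 3–5 give the bounds below on such instances, of format $n\times m\times m$. The instances depend on $\Upsilon_0$ and $\tau$.

| Regime | Points in a fixed set | Iterations needed | $m$ |
|---|---|---|---|
| $\lvert\Upsilon_0\rvert\le H/(32\log 2H)$ | $O(Hn\log n)$ | $\ge H/(128\log 2H)$ | $O(n^3\log^2\frac2{1-\tau})$ |
| $n,\Upsilon_0$ fixed, $\tau=1-\varepsilon$ | $\Theta(\varepsilon^{-(n-1)/2})$ | $\Theta(\varepsilon^{-(n-1)/2})$ | $O(\log^2\frac1\varepsilon)$ |
| $\Upsilon_0$ orthonormal, $\tau=\sqrt{\ln n/n}$ | $n^{O(1)}$ | $n^{\Omega(\sqrt{\log n})}$ | $O(n\log^3n)$ |

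The instances use general linear constraints. We do not prove these bounds for tensor completion.

### 1.2 Related literature

*Computation of tensor norms.* Friedland and Lim (2018) prove that nuclear decompositions exist and that the norm is NP-hard to compute. He, Hu, Jiang and Li (2023) approximate it through hitting sets, and Hu, Jiang and Li (2022) treat tensors with one fixed dimension. Chen et al. (2026) extend this approach to linear constraints. They credit the adaptive rule to work of He and coauthors on evaluating the norm. We know of no earlier iteration lower bound for Algorithm 1.

*Cutting planes and worst-case examples.* Algorithm 1 is a cutting-plane method in the tradition of Kelley (1960) and Blankenship and Falk (1976). Packing arguments for the convergence of such methods are standard (Mutapcic and Boyd, 2009), and our upper bound is one of them. The closest earlier lower bound is Nemirovski's exponential example for Kelley's method (see Nesterov, 2004, Section 3.3.2). It chooses adversarially among minimizers of the model, an idea we reuse only in Theorem 1.

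Exponential examples are also known for the simplex method (Klee and Minty, 1972), Wolfe's method (De Loera, Haddock and Rademacher, 2020), and the active-set method (Bach, Disser, Huiberts and Mosis, 2025). Those methods maintain a small working set, while Algorithm 1 discards nothing. We borrow geometrically decreasing weights from Klee and Minty. Encoding Boolean computation in a linear program goes back to Dobkin, Lipton and Reiss (1979).

### 1.3 Organization and notation

Section 2 proves the packing bound, Section 3 gives the construction, and Section 4 applies it. Section 5 concludes. The remaining proofs are in the appendix.

We write $\log=\log_2$ and $[k]=\{1,\dots,k\}$. The spectral norm is $\|\mathcal Z\|_\sigma=\max_{\|x\|=1}\|\mathcal Z(x)\|_\sigma$, and it is dual to the nuclear norm. For vectors $z_h\in\mathbb R^n$, called *fibers*, let $\operatorname{diag}(z_1,\dots,z_m)=\sum_hz_h\otimes e_h\otimes e_h$. Such a tensor satisfies
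$$
\|\mathcal Z(x)\|_\sigma=\max_h|z_h^\top x|,\qquad \|\mathcal Z\|_\sigma=\max_h\|z_h\|. \tag{1}
$$
We specify an instance by an injective linear map $\lambda\mapsto\mathcal Z_\lambda$ and a linear function $F(\lambda)=b^\top\lambda$. A tensor $\mathcal T$ is then feasible exactly when $\langle\mathcal Z_\lambda,\mathcal T\rangle=F(\lambda)$ for all $\lambda$.

## 2 A packing bound on the number of iterations

Fix $0<\tau<1$. We say that iteration $t$ *misses the ratio $\tau$* if some optimal tensor of (P$_{\Upsilon_t}$) has $\tau\|\mathcal T\|_*>V^*$. This is the failure of the guarantee that a $\tau$-hitting set provides.

**Definition 1** (Packing number). $P(\Upsilon_0,\tau)$ is the largest number of unit vectors whose inner products with one another, and with the members of $\Upsilon_0$, all have absolute value less than $\tau$. ◁

Let $\mu(\tau)$ be the probability that a uniform unit vector has $|x_1|\ge\tau$, so that $H=1/\mu(\tau)$. The following estimates are standard.

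**Lemma 1.** Let $\psi=\arccos\tau$, so that $\psi\ge\sqrt{2(1-\tau)}$. Then:

1. $\mu(\cos a\psi)\le a^{n-1}\mu(\tau)$ for $1\le a\le\pi/(2\psi)$.
2. $(1-\tau^2)^{-(n-1)/2}\le H\le(\pi/(2\psi))^{n-1}$.
3. $P(\Upsilon_0,\tau)\le2^{n-1}H$.

**Theorem 1.** Let $P=P(\Upsilon_0,\tau)$. On every instance, no iteration $t\ge P$ misses the ratio $\tau$. On some $n\times3\times3$ instance, there is a run in which all iterations $t<P$ miss it.

*Proof.* Suppose that iteration $t$ misses, and let $i\le t$. Then
$$
V^*/\tau<V(\Upsilon_t)\le V(\Upsilon_i)=b^\top\lambda_i\le\|\mathcal Z_i\|_\sigma V^*,
$$
so $\|\mathcal Z_i\|_\sigma>1/\tau$. Let $(y,z)$ be a top singular pair of $\mathcal Z_i(x_i)$. The linear form $x\mapsto y^\top\mathcal Z_i(x)z$ attains its maximum $\|\mathcal Z_i\|_\sigma$ over the sphere at $x_i$. It therefore equals $\|\mathcal Z_i\|_\sigma\,x_i^\top x$. On $\Upsilon_i$ its absolute value is at most one, so $|x_i^\top x|<\tau$ for all $x\in\Upsilon_i$. Thus $x_0,\dots,x_t$ satisfy Definition 1, and $t<P$.

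For the second claim, assume $P\ge1$ and let $x_0,\dots,x_{P-1}$ satisfy Definition 1. Choose $\tau'<\tau$ above the absolute values of all the inner products involved. Put $q=x_{P-1}$, fix $u\in\Upsilon_0$, and define
$$
\mathcal Z_{(\lambda_0,w)}=\operatorname{diag}(\lambda_0q,\ \tau'\lambda_0u,\ w),\qquad F(\lambda_0,w)=\lambda_0,\qquad w\in\mathbb R^n.
$$
Since $q\otimes e_1\otimes e_1$ is feasible, $V^*\le1$.

Suppose that $t<P$ and $\Upsilon_t=\Upsilon_0\cup\{x_0,\dots,x_{t-1}\}$. The cut at $u$ gives $\lambda_0\le1/\tau'$, so the feasible point $(1/\tau',x_t/\tau')$ is optimal. By (1), Step 2 may choose $x_t$. The tensor $u\otimes e_2\otimes e_2/\tau'$ is optimal for (P$_{\Upsilon_t}$), and its nuclear norm exceeds $1/\tau$. ∎

This run exploits the fact that $w$ does not appear in the objective. The next section removes that freedom.

## 3 A construction with unique iterates

### 3.1 Rotation trees

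**Definition 2** (Stalling). An instance *stalls for $N$ iterations at ratio $\tau$* if it has a unique optimal solution $\mathcal T^*$, this solution has rank one, and the following hold in every run for all $t<N$.

1. The solution in Step 1 is unique, the solution in Step 2 is unique up to sign, and Step 3 does not stop.
2. Every optimal tensor $\mathcal T$ of (P$_{\Upsilon_t}$) satisfies $\tau\|\mathcal T\|_*>V^*$ and $\langle\mathcal T,\mathcal T^*\rangle=0$. ◁

The sign of $x_t$ has no effect on the constraints of (D$_\Upsilon$), so these iterations do not depend on tie-breaking. Their tensors have relative Frobenius error at least one. Yet adding a single point, the first factor of $\mathcal T^*$, would solve the problem exactly.

**Definition 3** (Rotation tree). A *rotation tree of depth $k$* consists of a unit vector $p_\varnothing$ and orthogonal matrices $R_{j,c}$, for $j\in[k-1]$ and $c\in\{0,1\}$. Its *nodes* are the binary strings of length less than $k$. Their directions are defined by
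$$
p_{vc}=R_{j,c}\,p_v\qquad\text{when $v$ has length }j-1 .
$$
Let $0<\theta<1$.

- A node $v$ is *isolated* if $|p_v^\top x|\le\theta$ for all $x\in\Upsilon_0$ and all $x=p_{v'}$ with $v'\ne v$.
- A node is *good* if it and all its prefixes are isolated.
- The tree is *$\theta$-admissible* if some unit vector $q$ satisfies $|q^\top x|\le\theta$ for all $x\in\Upsilon_0$ and all $x=p_v$. ◁

**Theorem 2.** Let $0<\theta<\tau<1$. Suppose that a $\theta$-admissible rotation tree of depth $k$ has $N$ good nodes. Then some instance of format $n\times m\times m$, with $m=2nk^2$ and at most $nk^2$ constraints, stalls for $N$ iterations at ratio $\tau$.

### 3.2 The instance

**Thresholds.** Consider the finite numbers $1/|p_v^\top x|$, where $v$ is a node and $x$ is a member of $\Upsilon_0$ or a direction of the tree. There are at most $M=2^k(2^k+|\Upsilon_0|)$ of them. Divide $[1/\tau,1/\theta]$ into $M+1$ equal intervals, and choose one, $[\alpha,\beta]$, whose interior contains none of these numbers. Put
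$$
\delta=\frac{\beta-\alpha}{k+2},\qquad \rho_j=\alpha+(j+1)\delta,\qquad C=4\beta^2\Big(kn+\frac1\delta\Big),\qquad \eta=\frac1{4C}.
$$
Then
$$
1<1/\tau\le\alpha<\rho_0<\rho_1<\dots<\rho_k<\beta\le1/\theta. \tag{2}
$$

**Variables.** Let $\lambda=(\lambda_0,w)$, where $w$ consists of

- scalars $s_1,\dots,s_k$, the lengths of the probes;
- scalars $c_1,\dots,c_{k-1}$, their answers;
- vectors $y_{j,i}\in\mathbb R^n$ for $1\le i<j\le k$.

We abbreviate $y_{j,0}=s_jp_\varnothing$. The $j$th *probe* is $y_{j,j-1}$. The instance will enforce the inequalities
$$
s_j\le\rho_j\quad(j\le k),\qquad c_j\le1,\quad \delta c_j+s_j\le\rho_j\quad(j<k), \tag{3}
$$
$$
\|y_{j,i}-R_{i,0}\,y_{j,i-1}\|_\infty\le2\beta c_i,\qquad \|y_{j,i}-R_{i,1}\,y_{j,i-1}\|_\infty\le2\beta(1-c_i)\quad(1\le i<j\le k). \tag{4}
$$
When $c_i\in\{0,1\}$, (4) forces $y_{j,i}=R_{i,c_i}y_{j,i-1}$. Write (3) and (4) as $3k-2+2nk(k-1)$ scalar inequalities $\ell_h(w)\le\gamma_h$, with $\ell_h$ linear and $0\le\gamma_h\le2\beta$.

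**Objective.** Order the scalar variables as
$$
(\xi_0,\xi_1,\dots,\xi_{2k-1})=(\lambda_0,s_1,c_1,s_2,c_2,\dots,s_k),
$$
and put $F(\lambda)=\rho_0\sum_i\eta^i\xi_i$.

**Fibers.** Fix $u\in\Upsilon_0$, and take $q$ from Definition 3. Let $\mathcal Z_\lambda$ be the diagonal tensor with the following fibers:

- the *target* $F(\lambda)\,q$, in the first position;
- the $k$ probes;
- the *control fibers* $\lambda_0u$ and, for each $h$,
$$
\Big(\lambda_0-\frac{\gamma_h\lambda_0-\ell_h(w)}{4\beta}\Big)u. \tag{5}
$$

There are $4k+2nk(k-1)\le2nk^2$ fibers, and we pad with zeros. The number of variables is $d=2k+nk(k-1)/2\le nk^2$.

The map $\lambda\mapsto\mathcal Z_\lambda$ is injective. Indeed, the control fibers determine $\lambda_0$ and every $\ell_h(w)$. These determine the $s_j$ and $c_j$, and then the $y_{j,i}$ recursively.

**Lemma 2.** The unique optimal solution of this instance is $\mathcal T^*=q\otimes e_1\otimes e_1$, and $V^*=1$. Every feasible tensor with $\mathcal T(\cdot,1,1)=0$ has $\|\mathcal T\|_*\ge\rho_0$.

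### 3.3 The run of the algorithm

Call $\Upsilon$ *regular* if $\Upsilon_0\subseteq\Upsilon\subseteq\Upsilon_0\cup\{\pm p_v\}_v$. For such a set, define
$$
g(v)=\frac1{\max_{x\in\Upsilon}|p_v^\top x|}.
$$
This is the length of the longest multiple of $p_v$ allowed by the cuts. By the choice of $[\alpha,\beta]$, either $g(v)\ge\beta$ or $g(v)\le\alpha$. We call $v$ *open* in the first case and *closed* in the second.

The *search path* $v_1,\dots,v_k$ starts at $v_1=\varnothing$ and continues by $v_{j+1}=v_jc_j^*$. Here $c_j^*=0$ if $v_j$ is open and $c_j^*=1$ if it is closed. Complete these values to a point $\lambda^*$ by setting
$$
\lambda_0^*=1,\qquad s_j^*=\min\{\rho_j,g(v_j)\},\qquad y_{j,i}^*=s_j^*\,p_{v_{i+1}}. \tag{6}
$$

**Lemma 3.** If $\Upsilon$ is regular, then $\lambda^*$ is the unique optimal solution of (D$_\Upsilon$). Moreover $\rho_0\le F(\lambda^*)<\rho_1$, and the control fibers of $\mathcal Z_{\lambda^*}$ have norm at most one.

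**Lemma 4.** If $\Upsilon$ is regular, then every optimal tensor of (P$_\Upsilon$) has $\mathcal T(\cdot,1,1)=0$.

The proofs of Lemmas 2–4 are in Appendices A.2–A.4.

*Proof of Theorem 2.* Suppose that $\Upsilon_t$ is regular and that its search path contains an open node. By Lemma 3, Step 1 has the unique solution $\lambda^*$. The probe of an open node $v_j$ has norm $\rho_j$, and that of a closed node has norm at most $\alpha$. The target has norm less than $\rho_1$, and the control fibers have norm at most one.

By (2), the unique longest fiber is therefore the probe of the deepest open node $v$ on the path. By (1), the maximizers in Step 2 are exactly $\pm p_v$. Neither lies in $\Upsilon_t$, since $v$ is open. We say that $v$ is *selected* at iteration $t$.

The set $\Upsilon_{t+1}$ is again regular, and $v$ is now closed. Closed nodes stay closed, so there is a first iteration $t^*$ whose search path contains no open node. By Lemmas 2 and 4 and $\rho_0>1/\tau$, Definition 2 holds for all $t<t^*$. It remains to show that $t^*\ge N$.

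Call a node *exhausted* at iteration $t\le t^*$ if it lies on the search path, and it and all later nodes of that path are closed. The root is exhausted at $t^*$.

Suppose that an isolated node $v$ is exhausted at $t$. Until it is selected, an isolated node has $g(v)\ge1/\theta\ge\beta$ and is open. Hence $v$ was selected at some $t'<t$. If $v$ is not a leaf, then both of its children are exhausted at some iteration:

- $v1$ is exhausted at $t$, because the path continues to $v1$ from the closed node $v$;
- $v0$ is exhausted at $t'$, because $v$ was then the deepest open node of the path.

By induction on length, every good node is exhausted at some iteration, and is therefore selected before $t^*$. One node is selected per iteration, so $t^*\ge N$. ∎

**Example 1.** If $k=3$ and all nodes are isolated, the algorithm selects them in the order $00,\ 0,\ 01,\ \varnothing,\ 10,\ 1,\ 11$. ◁

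The construction does not hide information in long real numbers.

**Proposition 1.** If $\Upsilon_0$ is rational, the instance in Theorem 2 can be chosen rational. Its encoding length is then polynomial in $n$, $k$, $\log\frac1{\tau-\theta}$ and the encoding length of $\Upsilon_0$.

In all three applications below, $\tau-\theta\ge(1-\tau)/(2n)$.

## 4 Comparison with fixed hitting sets

We now apply Theorem 2 to three families of trees. The proofs are in Appendices A.6–A.8.

### 4.1 A lower bound near the covering number

A $\tau$-hitting set has at least $2H$ points, by volume. There are such sets with $O(Hn\log n)$ points (Böröczky and Wintsche, 2003). A random rotation tree forces the algorithm to use nearly as many.

**Theorem 3.** Let $0<\tau<1$ and $L=\log(2H)$, and suppose that $|\Upsilon_0|\le H/(32L)$. Then some instance of format $n\times m\times m$, with $m\le2nL^2$, stalls for at least $H/(128L)$ iterations at ratio $\tau$.

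By Lemma 1, $L=O(n\log\frac2{1-\tau})$. In the worst case, adaptivity therefore saves at most a factor $O(n^2\log n\,\log\frac2{1-\tau})$ over the smallest hitting set. For an initial basis this holds at every $\tau$, because $H=O(n\log n)$ when the hypothesis of Theorem 3 fails.

For each fixed $\tau$ and large $n$, the lower bound is $(1-\tau^2)^{-n/2}/n^{O(1)}$. A warm start with any polynomial number of points does not remove it.

### 4.2 A fixed first dimension

When $n$ is fixed, an explicit tree avoids the loss of the factor $L$.

**Theorem 4.** Fix $n\ge2$ and $\Upsilon_0$. For all sufficiently small $\varepsilon>0$, some instance of format $n\times m\times m$, with $m=O(\log^2(1/\varepsilon))$, stalls for $\Omega(\varepsilon^{-(n-1)/2})$ iterations at ratio $1-\varepsilon$. The constants depend on $n$ and $\Upsilon_0$.

Theorem 1 and Lemma 1 give the matching upper bound $(\pi/\sqrt{2\varepsilon})^{n-1}$. Even for tensors with two slices, the algorithm can take $2^{\Omega(\sqrt m)}$ iterations.

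### 4.3 A superpolynomial advantage for fixed sets

At small $\tau$, algebraic codes give much larger packings than the volume bound. We use dual BCH codes. Linearity of a binary code is what makes it a rotation tree.

**Theorem 5.** Let $\Upsilon_0$ be an orthonormal basis, and let $r\ge1$ be an integer with $3r<\sqrt n$. Then some instance of format $n\times m\times m$, with $m\le2nr^2\log^2n$, stalls for $\lfloor(n/2)^r\rfloor$ iterations at ratio $3r/\sqrt n$.

**Corollary 1.** Let $\Upsilon_0$ be an orthonormal basis, and let $n$ be sufficiently large.

1. For each fixed integer $r\ge1$, the best ratio that can be guaranteed at iteration $n^r$ lies between $1/\sqrt n$ and $3(r+1)/\sqrt n$.
2. For each fixed $\kappa>0$, some instance with $m=O(n\log^3n)$ stalls for $n^{\Omega(\sqrt{\log n})}$ iterations at ratio $\kappa\sqrt{\ln n/n}$.

*Proof.* The set $\Upsilon_0\cup-\Upsilon_0$ is a $(1/\sqrt n)$-hitting set, which gives the guarantee in part 1. For the other bound, use Theorem 5 with $r+1$. For part 2, take $r=\lfloor\kappa\sqrt{\ln n}/3\rfloor$, and note that stalling at one ratio implies stalling at every larger ratio. ∎

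Thus polynomially many iterations improve the guarantee of iteration zero by only a constant factor. In contrast, for every fixed $\kappa$ there are $\kappa\sqrt{\ln n/n}$-hitting sets of size $n^{O(1)}$ (He et al., 2023, Theorem 2.2). A single semidefinite program of polynomial size attains this ratio on every instance.

## 5 Conclusion

The number of points in the fixed method is a covering number, while the worst-case iteration count of the adaptive method is a packing number. Small instances without ties force the adaptive count to within a polynomial factor of the covering number. At ratio $\sqrt{\ln n/n}$ and from an orthonormal basis, they force it superpolynomially beyond.

These bounds concern the selection rule. By (1), the exact duals of our instances are small second-order cone programs. The instances also use coefficients of very different magnitudes, so the bounds do not conflict with the good performance reported by Chen et al.

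Several questions remain open. We do not know whether the bounds without ties extend to tensor completion, or to a Step 2 solved only within a constant factor. For fixed $\tau$ and growing $n$, we have not closed the gap between Theorem 3 and the packing number in Theorem 1.

## A Proofs of lemmas and theorems

### A.1 Proof of Lemma 1

We have $\mu(\cos\psi)=I(\psi)/I(\pi/2)$, where $I(\psi)=\int_0^\psi\sin^{n-2}s\,ds$. Part 1 follows by rescaling the integral, since $\sin(as)\le a\sin s$ in the stated range. Taking $a=\pi/(2\psi)$ gives the upper bound in part 2.

For the lower bound, substitute $\sin s=z\sin\psi$ to get
$$
I(\psi)=\sin^{n-1}\psi\int_0^1\frac{z^{n-2}\,dz}{\sqrt{1-z^2\sin^2\psi}}\le\sin^{n-1}\psi\cdot I(\pi/2).
$$

For part 3, the double caps of angular radius $\psi/2$ around the points of a packing are disjoint. By part 1, each has measure at least $2^{1-n}\mu(\tau)$. ∎

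### A.2 Proof of Lemma 2

The target fiber gives $\langle\mathcal Z_\lambda,\mathcal T^*\rangle=F(\lambda)$, so $\mathcal T^*$ is feasible.

Let $\mathcal Z^\circ$ be $\mathcal Z_\lambda$ at $\lambda_0=1$, $w=0$. Its first fiber is $\rho_0q$, and its other fibers have norm at most one, because $0\le\gamma_h\le2\beta$. Every feasible $\mathcal T$ has $\langle\mathcal Z^\circ,\mathcal T\rangle=\rho_0$. For unit vectors $x,y,z$,
$$
|\langle\mathcal Z^\circ,x\otimes y\otimes z\rangle|\le\rho_0|q^\top x|\,|y_1z_1|+\sum_{h>1}|y_hz_h|\le\rho_0 .
$$
Since $\rho_0>1$, equality requires $x\otimes y\otimes z=\pm\mathcal T^*$. Apply this to each term of a nuclear decomposition of a feasible $\mathcal T$. It gives $\|\mathcal T\|_*\ge1$, with equality only for $\mathcal T=\mathcal T^*$.

If $\mathcal T(\cdot,1,1)=0$, we may replace the first fiber of $\mathcal Z^\circ$ by zero without changing $\langle\mathcal Z^\circ,\mathcal T\rangle$. The resulting tensor has spectral norm at most one, so $\|\mathcal T\|_*\ge\rho_0$. ∎

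### A.3 Proof of Lemma 3

*Feasibility.* If $v_j$ is open, then $s_j^*=\rho_j$. If it is closed, then $s_j^*=g(v_j)\le\alpha\le\rho_j-\delta$. In both cases,
$$
c_j^*=\min\{1,(\rho_j-s_j^*)/\delta\}\qquad(j<k). \tag{7}
$$
Thus $w^*$ satisfies (3). It satisfies (4) because $y_{j,i}^*=R_{i,c_i^*}y_{j,i-1}^*$ and all these vectors have norm less than $\beta$.

Each slack $\gamma_h-\ell_h(w^*)$ lies in $[0,4\beta]$. By (5), every control fiber is therefore $u$ times a number in $[0,1]$. The probes satisfy all cuts, since $s_j^*\le g(v_j)$.

Finally, $0\le\xi_i^*\le\beta$ gives
$$
\rho_0\le F(\lambda^*)\le\rho_0+2\beta^2\eta\le\rho_0+\delta/8<\rho_1 .
$$
By (2) and admissibility,
$$
|F(\lambda^*)\,q^\top x|<1\qquad\text{for all }x\in\Upsilon. \tag{8}
$$
Hence $\lambda^*$ is feasible.

*Comparison with another feasible point.* Let $\lambda$ be feasible. Put $\Delta_i=\xi_i-\xi_i^*$ and $S_i=\sum_{h<i}|\Delta_h|$. We claim that
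$$
\Delta_i\le CS_i\qquad(0\le i\le2k-1). \tag{9}
$$

The cut at $u$ gives $\lambda_0\le1$, which is the case $i=0$. Applied to (5), the same cut gives
$$
\ell_h(w)\le\gamma_h+(4\beta-\gamma_h)(1-\lambda_0)\le\gamma_h+\nu,\qquad\text{where }\nu=4\beta|\Delta_0|.
$$
Thus (3) and (4) hold up to an additive error $\nu$.

For $\xi_{2j}=c_j$, compare (3) with (7). Since $\beta\ge\max\{1,\delta\}$,
$$
c_j-c_j^*\le\frac\beta\delta\big(|s_j-s_j^*|+\nu\big)\le\frac{4\beta^2}\delta S_{2j}.
$$

For $\xi_{2j-1}=s_j$, use the inequality in (4) that corresponds to $c_i^*$:
$$
\|y_{j,i}-R_{i,c_i^*}\,y_{j,i-1}\|\le\sqrt n\,\big(2\beta|c_i-c_i^*|+\nu\big).
$$
The matrices are orthogonal, so induction on $i$ gives
$$
\|y_{j,i}-s_jp_{v_{i+1}}\|\le4\beta k\sqrt n\,S_{2j-1}\qquad(0\le i<j). \tag{10}
$$
If $v_j$ is open, then $s_j-s_j^*=s_j-\rho_j\le\nu\le4\beta S_{2j-1}$.

If $v_j$ is closed, choose $x\in\Upsilon$ with $|p_{v_j}^\top x|=1/s_j^*$. The cut $|y_{j,j-1}^\top x|\le1$ and (10) give $s_j/s_j^*\le1+4\beta k\sqrt n\,S_{2j-1}$. Hence $s_j-s_j^*\le4\beta^2k\sqrt n\,S_{2j-1}$. This proves (9).

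*Optimality and uniqueness.* Let $D=\sum_i\eta^i|\Delta_i|$. By (9),
$$
\sum_i\eta^i\max\{\Delta_i,0\}\le C\sum_h|\Delta_h|\sum_{i>h}\eta^i\le\frac{C\eta}{1-\eta}\,D\le\frac D3 .
$$
Since $\Delta_i=2\max\{\Delta_i,0\}-|\Delta_i|$, it follows that
$$
F(\lambda)-F(\lambda^*)\le-\rho_0D/3 .
$$
So $\lambda^*$ is optimal, and every optimal $\lambda$ has $D=0$. Then (10) gives $y_{j,i}=y_{j,i}^*$ for all $i,j$, and $\lambda=\lambda^*$. ∎

### A.4 Proof of Lemma 4

Let $\mathcal T=\sum_xx\otimes\Gamma_x$ be optimal, and put $\mathcal Z=\mathcal Z_{\lambda^*}$. Strong duality gives
$$
\sum_x\|\Gamma_x\|_*=F(\lambda^*)=\langle\mathcal Z,\mathcal T\rangle=\sum_x\langle\mathcal Z(x),\Gamma_x\rangle .
$$
Each $\mathcal Z(x)$ has spectral norm at most one. Hence every singular pair $(y,z)$ of $\Gamma_x$ with positive singular value satisfies $y^\top\mathcal Z(x)z=1$.

The matrix $\mathcal Z(x)$ is diagonal. By (8), its first entry has absolute value $a<1$. Therefore
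$$
1\le a|y_1z_1|+\sum_{h>1}|y_hz_h|\le1-(1-a)|y_1z_1|,
$$
so $y_1z_1=0$. Thus $\Gamma_x(1,1)=0$ for every $x$. ∎

### A.5 Proof of Proposition 1

Put $\omega=\tau-\theta$. Every orthogonal matrix is a product of at most $n$ reflections $I-2aa^\top/(a^\top a)$, and every unit vector is the image of $e_1$ under a reflection.

Round the vectors $a$ to $O(\log(nk/\omega))$ bits per coordinate. This gives rational orthogonal matrices and rational unit vectors within $\omega/(8k)$ of the $R_{j,c}$, $p_\varnothing$ and $q$. Each $p_v$ moves by at most $\omega/8$, so each inner product in Definition 3 changes by at most $\omega/4$.

Choose rationals with $\theta+\omega/4\le\theta'<\tau'\le\tau$ and $O(\log(2/\omega))$ bits. The rounded tree is $\theta'$-admissible and has at least $N$ good nodes. Apply the construction with $\theta'$ and $\tau'$. The numbers $\alpha,\beta,\delta,\rho_j$ and $\eta^i$, for $i<2k$, are rational and have polynomial length. Stalling at ratio $\tau'$ implies stalling at ratio $\tau$. ∎

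### A.6 Proof of Theorem 3

The hypothesis implies $H\ge64$. Let $\psi=\arccos\tau$ and $a=1+1/(2n)$, so that $a^{n-1}<2$. By part 2 of Lemma 1, $a\psi<\pi/2$. Also,
$$
\cos\psi-\cos a\psi\ge\frac{\psi\sin\psi}{2n}\ge\frac{1-\tau}{2n}.
$$
Thus $\theta=\tau-(1-\tau)/(2n)$ satisfies $\theta\ge\cos a\psi>0$. Part 1 of Lemma 1 gives $\mu(\theta)\le2/H$.

Put $k=\lfloor\log(H/(16L))\rfloor$. Then $k\le L$ and $2^k>H/(32L)\ge|\Upsilon_0|$, so
$$
k\,(2^k+|\Upsilon_0|)\,\mu(\theta)\le1/4. \tag{11}
$$

Choose $q$ and $p_\varnothing$ uniformly on the sphere, and the $R_{j,c}$ from Haar measure on the orthogonal group, all independently. Each $p_v$ is uniform. We claim that, for $v\ne v'$, the inner product $p_v^\top p_{v'}$ is distributed as a coordinate of a uniform unit vector.

- If the strings have different lengths, the last matrix used for the longer one is independent of all other factors.
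- If they have equal lengths, consider the last position at which they differ. The matrices after it are common to both and preserve the inner product. At that position, the two strings use distinct Haar matrices, independent of each other and of all earlier factors.

This proves the claim.

A leaf has $k$ prefixes, counting itself. By (11) and the union bound, it fails to be good with probability at most $1/4$. By Markov's inequality, at least half of the $2^{k-1}$ leaves are good with probability at least $1/2$. Again by (11), $q$ violates the admissibility condition with probability at most $1/4$.

Hence some $\theta$-admissible tree has at least $2^{k-2}>H/(128L)$ good nodes. Apply Theorem 2. ∎

### A.7 Proof of Theorem 4

Choose an orthonormal basis $f_0,\dots,f_{n-1}$ and a unit vector $q$, such that $f_0,q\notin\Upsilon_0\cup-\Upsilon_0$ and $q\ne\pm f_0$. Let $Q_i(a)$ be the rotation through angle $a$ in the plane of $f_0$ and $f_i$. Define
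$$
\Phi(a_1,\dots,a_{n-1})=Q_{n-1}(a_{n-1})\cdots Q_1(a_1)f_0 .
$$
The partial derivatives of $\Phi$ at zero are $f_1,\dots,f_{n-1}$. Hence there are $r_0>0$ and $\kappa_0<1$ such that, for all $a,a'\in[-r_0,r_0]^{n-1}$ and $x\in\Upsilon_0$,
$$
\|\Phi(a)-\Phi(a')\|\ge\tfrac12\|a-a'\|,\qquad \Phi(a)^\top\Phi(a')\ge0,
$$
$$
|\Phi(a)^\top x|,\ \ |\Phi(a)^\top q|,\ \ |q^\top x|\ \le\kappa_0 .
$$

Put $\omega=4\sqrt\varepsilon$, $h=\lfloor\log(r_0/\omega)\rfloor$, $k=(n-1)h+1$ and $\theta=1-2\varepsilon$. For small $\varepsilon$ we have $h\ge1$ and $\theta>\kappa_0$. Set $p_\varnothing=f_0$ and
$$
R_{(i-1)h+l,\,c}=Q_i\big((-1)^c2^{h-l}\omega\big)\qquad(i\in[n-1],\ l\in[h]).
$$
Then $p_v=\Phi(\omega\,a(v))$, where $a(v)$ is an integer vector whose entries have absolute value less than $2^h$.

A nonempty sum $\sum_{l\le l_0}\pm2^{h-l}$ is an odd multiple of $2^{h-l_0}$, and it determines both $l_0$ and the signs. So $v\mapsto a(v)$ is injective. Distinct directions are therefore at distance at least $2\sqrt\varepsilon$, and their inner products lie in $[0,\theta]$.

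The tree is thus $\theta$-admissible, and all its nodes are good. Their number is
$$
2^k-1\ge2^{(n-1)h}\ge\Big(\frac{r_0}{8\sqrt\varepsilon}\Big)^{n-1}.
$$
Apply Theorem 2 with $\tau=1-\varepsilon$. ∎

### A.8 Proof of Theorem 5

Work in the coordinates of $\Upsilon_0$. Let $n'=2^a$ be the largest power of two not exceeding $n$. Index the first $n'$ coordinates by the field $\mathbb F_{n'}$, and put $\chi(z)=(-1)^{\operatorname{Tr}z}$.

We use the Weil–Carlitz–Uchiyama bound (Lidl and Niederreiter, 1997, Theorem 5.38): every $f\in\mathbb F_{n'}[z]$ of odd degree satisfies
$$
\Big|\sum_{z\in\mathbb F_{n'}}\chi(f(z))\Big|\le(\deg f-1)\sqrt{n'} .
$$

Let $W$ be the space of polynomials $\sum_{i=1}^ra_iz^{2i-1}$ with $a_i\in\mathbb F_{n'}$. It has dimension $k=ra\le r\log n$ over $\mathbb F_2$, and its nonzero elements have odd degree. For $f\in W$, let $x_f$ have coordinates $\chi(f(z))/\sqrt{n'}$, padded with zeros.

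For $f\ne f'$, the bound gives $|x_f^\top x_{f'}|\le(2r-2)/\sqrt{n'}$. The inner products of $x_f$ with $\Upsilon_0$ have absolute value at most $1/\sqrt{n'}$. All these numbers are at most
$$
\theta=\frac{2r-1}{\sqrt{n'}}<\frac{\sqrt2\,(2r-1)}{\sqrt n}<\frac{3r-1}{\sqrt n}.
$$

Choose an $\mathbb F_2$-basis $f_1,\dots,f_k$ of $W$. To the node $v=c_1\cdots c_j$, where $0\le j<k$, assign the polynomial
$$
f^v=c_1f_1+\dots+c_jf_j+f_{j+1}.
$$
These polynomials are distinct and nonzero. If $v$ has length $j-1$, then
$$
f^{vc}-f^v=(1+c)f_j+f_{j+1},
$$
which depends only on $j$ and $c$.

Let $R_{j,c}$ be the diagonal matrix with entries $\chi\big((1+c)f_j(z)+f_{j+1}(z)\big)$, and with ones on the padding coordinates. With $p_\varnothing=x_{f_1}$, this defines a rotation tree in which $p_v=x_{f^v}$.

Take $q=x_f$ with $f=0$. The tree is $\theta$-admissible, and all its nodes are good. Their number is $(n')^r-1\ge\lfloor(n/2)^r\rfloor$. Apply Theorem 2 with $\tau=3r/\sqrt n$. ∎
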